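\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}
\newenvironment{prooff}{\noindent{\em Proof.}}{$\blacksquare$\medskip}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\Expec}{\mathcal{E}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\blam}{\bar{\lambda}}

\begin{document}

\title{Grade of Membership Analysis without Linearity:\\
Analytic Latent Structures Are Identifiable\\
up to an Exponentially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
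In grade of membership (GoM) analysis, the outcome probabilities of $J$
categorical measurements are linear functions of a hidden vector.
Linearity makes it possible to identify these functions without a model
for the mixing distribution. For nonlinear functions exact
identifiability fails in general.

We show that it fails only by an exponentially small amount. Let the
response functions be unknown, uniformly analytic on a cube of fixed
dimension, and let them separate points at a linear rate on average over
the measurements. The mixing distribution is arbitrary. If two such
models produce the same observed distribution, then after a change of the
hidden variable their response functions agree within $Ce^{-cJ}$ in mean
square. Their conditional expectations of the hidden vector agree to the
same order on average. The exponential order is optimal in the worst case.
If the mixing density is bounded below, $O(\log N)$ measurements suffice
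to estimate the response functions from $N$ individuals at the rate
$N^{-1/2+\eps}$.

We also treat item response models with a known analytic link of positive
derivative, bounded and well-conditioned loadings, and standardized traits
with a bounded third moment. Their parameters are determined within
$Ce^{-cJ}$ up to an affine change of the traits. The previous bound,
$Ce^{-c\log^2 J}$, also fixes the origin and the scale of sub-Gaussian
traits, and we show that for that purpose it cannot be improved.

\smallskip
\noindent
{\em {\bf Keywords:} Grade of membership analysis, latent structure
analysis, item response theory, partial identification, analytic
functions.}

\smallskip
\noindent
{\em {\bf AMS subject classifications:} Primary 62H25; secondary 62G05, 62P15.}
\end{abstract}

%=======================================================================
\section{Introduction}

Grade of membership (GoM) analysis goes back to Woodbury and Clive
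\cite{WC74}. It describes $J$ categorical measurements $X_1,\dots,X_J$
on an individual through a hidden vector $G$, given which the
measurements are independent. Its purpose is to learn about $G$ from the
outcomes.

Kovtun, Akushevich, Manton and Tolley \cite{KAMT04,KAMT07} gave the
method a foundation that needs no model for the distribution of $G$.
They assumed that the {\em response functions}
$\beta_{jl}(g)=\Pr(X_j=l\mid G=g)$ are linear. Under a rank condition,
they showed that the observed moments determine the subspace supporting
$\beta(G)$, as well as the expectations of $G$ conditional on all but a
few measurements. The source of these results is their main system of
equations, in which a measurement that has not yet been used acts as
multiplication by a linear function of $G$. They hoped that the approach
would extend to latent structure analysis at large, where response
functions are nonlinear.

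Exact identifiability does not extend. It survives in the Rasch model and
some of its relatives \cite{CH83,Cha10,DDM20}, but Cui and Xu \cite{CX26}
proved that it fails for almost all parameter values of the usual item
response models. The question is therefore how much is lost. Douglas
\cite{Dou01} and He \cite{He24} showed, without a rate, that the loss
tends to zero as $J\to\infty$ for monotone response functions of one
variable. The best rate known to us is that of \cite{CX26}. For a known
link satisfying a derivative condition, and sub-Gaussian standardized
traits, it is $\exp(-c\log^2J)$.

Our main result is theorem \ref{th:main}. It allows unknown response
functions of any fixed number of variables, and any mixing distribution
on a cube. The response functions have to be uniformly analytic and to
separate points at a linear rate on average. If two such structures give
observed distributions at total variation distance $\delta$, then a
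change of the hidden variable brings their response functions within
\[
C\,(\delta+e^{-cJ})^{1/2-\eps}
\]
of each other in mean square. The exponent improves to $1-\eps$ when the
mixing density is bounded below. For $\delta=0$, theorem \ref{th:cond}
gives an exponential bound for the individual conditional moments as
well. Thus both conclusions of the linear theory hold, up to an
exponentially small error, for these nonlinear structures. Theorem
\ref{th:lower} shows that the exponential order is optimal in the worst
case.

For models with a known link we obtain the bound $Ce^{-cJ}$ up to an
affine change of the traits, under assumptions weaker than those of
\cite{CX26}. In particular, the probit link and heavy-tailed traits are
covered. For bounded traits the same bound holds in the discrepancy used
in \cite{CX26}, which also fixes the origin and the scale. For
sub-Gaussian traits we prove that the rate of \cite{CX26} is optimal in
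that discrepancy. So the slower rate comes from the normalization of the
traits alone.

The proof builds an approximate main system of equations, in which a
group of unused measurements acts as multiplication by a coordinate of
$G$. Several of its ingredients have precedents. Splitting the
measurements into three conditionally independent groups is familiar from
\cite{AMR09}. Statistics whose conditional mean vanishes, exactly or
nearly, are the subject of functional differencing \cite{Bon12,DW23}.
Polynomial approximation gives exponential bounds for average effects in
logit panels \cite{CFHN13}. The principle that an almost multiplicative
functional is close to a point evaluation comes from \cite{Joh86}. The
main new steps are theorem \ref{th:unbiased}, which produces
exponentially accurate statistics of moderate size from measurements that
may all be different, and proposition \ref{prop:transfer}, which carries
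such statistics over to a competing structure.

The article proceeds as follows. Section \ref{sec:prelim} fixes notation,
and section \ref{sec:problem} states the assumptions. In section
\ref{sec:unbiased} we construct almost unbiased statistics, and in
section \ref{sec:relations} we relate two structures. Section
\ref{sec:main} derives the approximate main system and the main results.
Section \ref{sec:link} treats link functions, section \ref{sec:lower}
gives lower bounds, and section \ref{sec:estimation} deals with
estimation from a sample.

%=======================================================================
\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[m..n]$ for the integers from $m$ to $n$, $\bsone_i$ for the
$i$th unit vector, and $\Expec$ for expectation. For a multi-index $k$ we
put $|k|=\sum_ik_i$; for other vectors $|\cdot|$ is the Euclidean norm.
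The letters $c$ and $C$ denote positive constants that may change from
line to line. They depend only on the fixed parameters of a statement,
and never on $J$, on the sample size, or on the particular latent
structures.

\subsection{Analytic functions on a cube}

Let $\Theta=[-1,1]^d$, and let $T_k(g)=\prod_iT_{k_i}(g_i)$ be the
products of Chebyshev polynomials. For a real function $h=\sum_kh_kT_k$
and $\rho\ge1$ put
\[
\|h\|_\rho=\sum_k|h_k|\rho^{|k|},\qquad
E_\rho=\big\{(\cos(\phi_i+\mathrm{i}y_i))_{i\le d}:\ \phi\in\mbR^d,\
|y_i|\le\log\rho\big\}.
\]
The set $E_\rho$ is a product of closed ellipses, so it is convex. For
$\rho>1$ the set $\Theta_\rho=E_\rho\cap\mbR^d$ is a cube slightly larger
than $\Theta$. A function with $\|h\|_\rho<\infty$ extends to $E_\rho$
by its series, and we keep the same letter for the extension. We have
\begin{equation}
\label{eq:algebra}
\|hh'\|_\rho\le\|h\|_\rho\|h'\|_\rho,\qquad
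\sup_{E_\rho}|h|\le\|h\|_\rho .
\end{equation}
Conversely, if $h$ is continuous on $E_\sigma$ and holomorphic inside,
then $|h_k|\le2^d\sigma^{-|k|}\sup_{E_\sigma}|h|$. Hence
\begin{equation}
\label{eq:cauchy}
\|h\|_\rho\le C(d,\rho,\sigma)\sup_{E_\sigma}|h|\qquad(1\le\rho<\sigma).
\end{equation}
These are the usual properties of Fourier series, applied to
$h(\cos\phi_1,\dots,\cos\phi_d)$; see \cite[chapter 8]{Tre13}.

%=======================================================================
\section{The Problem}
\label{sec:problem}

Measurement $j$ takes values in $[1..L_j]$, and $Y_{jl}$ is the indicator
of the event $X_j=l$. A {\em latent structure} consists of a probability
measure $\mu$ on $\Theta$, the law of $G$, and of functions
$\beta_{jl}:\Theta\to[0,1]$ with $\sum_l\beta_{jl}=1$. We assume local
independence:
\begin{enumerate}
\item[(G1)] Given $G=g$, the measurements are independent, and
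$\Pr(X_j=l\mid G=g)=\beta_{jl}(g)$.
\end{enumerate}
The observed distribution $P$ is then given by the moments
\[
M_\ell=\int\prod_j\beta_{j\ell_j}(g)\,\mu(dg),\qquad
\ell=(\ell_1,\dots,\ell_J).
\]

Fix $L\ge2$, $R>1$, $B>0$ and $\kappa>0$. The following two assumptions
take the place of linearity and of the rank condition of \cite{KAMT04}.
\begin{enumerate}
\item[(A)] For all $j$ and $l$, we have $L_j\le L$ and
$\|\beta_{jl}\|_R\le B$.
\item[(I)] For all $g,\tilde g\in\Theta$,
\[
\frac1J\sum_{j,l}\big(\beta_{jl}(g)-\beta_{jl}(\tilde g)\big)^2
\ge\kappa\,|g-\tilde g|^2 .
\]
\end{enumerate}
Let $\mfS_d$ be the class of structures satisfying (G1), (A) and (I).
It puts no restriction on $\mu$. Some of our bounds improve under a
further condition:
\begin{enumerate}
\item[(D)] The mixing distribution is at least $\kappa$ times Lebesgue
measure on the cube.
\end{enumerate}

The problem is to compare two structures $(\beta,\mu)\in\mfS_d$ and
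$(\beta',\mu')\in\mfS_{d'}$ whose observed distributions are equal or
close. Objects attached to the second structure carry a prime. A change
of the hidden variable does not affect $P$. The most one can hope for is
thus a map $\Psi$ with $\beta'\approx\beta\circ\Psi$. This is the
analogue of recovering a basis of the supporting subspace up to a
nonsingular matrix.

\begin{remark}
An assumption such as (I) is needed for both structures. Without it, one
could add an independent hidden coordinate that perturbs a single
response function by a term of mean zero. This would not change $P$.
$\blacksquare$
\end{remark}

A {\em statistic on} $S\subseteq[1..J]$ is a real function $Z$ of
$(X_j)_{j\in S}$. Its conditional mean $\Expec(Z\mid g)$ is a polynomial
in the $\beta_{jl}(g)$, so it extends to $E_R$. This extension grows
slowly near the cube.

\begin{proposition}
\label{prop:growth}
There is a constant $C_0$ such that, for $0\le s\le\frac12\log R$ and
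$z\in E_{e^s}$,
\[
\sum_l|\beta_{jl}(z)|\le1+C_0s^2 .
\]
Consequently $|\Expec(Z\mid z)|\le e^{C_0s^2|S|}\max|Z|$ for every
statistic $Z$ on $S$.
\end{proposition}

\begin{prooff}
The function $f(\phi)=\beta_{jl}(\cos\phi_1,\dots,\cos\phi_d)$ is
nonnegative on $\mbR^d$. By (A), its second derivatives are bounded when
all $|\mathrm{Im}\,\phi_i|\le\frac12\log R$. Nonnegativity and Taylor's
formula give $|\nabla f|^2\le Cf$ on $\mbR^d$. Therefore, if all
$|y_i|\le s$,
\[
|f(\phi+\mathrm{i}y)|
\le\big(f(\phi)^2+Cs^2f(\phi)\big)^{1/2}+Cs^2\le f(\phi)+Cs^2 .
\]
Summing over $l$ proves the first claim. The second follows from
$|\Expec(Z\mid z)|\le\max|Z|\prod_{j\in S}\sum_l|\beta_{jl}(z)|$.
\end{prooff}

%=======================================================================
\section{Almost unbiased statistics}
\label{sec:unbiased}

In a linear model, products of outcomes of distinct measurements give
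unbiased statistics for polynomials in $G$. We now find a substitute for
them in $\mfS_d$. A block of bounded size gives a fixed accuracy, and
each further block will divide the error by three.

\subsection{One block of measurements}

Regard a measurement as the $L$-tuple of its response functions, padded
with zeros. The $L$-tuples $f=(f_l)_l$ of real functions with
$\|f_l\|_R\le B$ form a compact metric space for the norm
$\|\cdot\|_{\sqrt R}$. Let $\mcN$ be the set of probability measures
$\nu$ on this space such that
\begin{equation}
\label{eq:N}
\int|f(g)-f(\tilde g)|^2\,\nu(df)\ge\kappa|g-\tilde g|^2
\qquad(g,\tilde g\in\Theta).
\end{equation}
This set is weakly compact. For a structure in $\mfS_d$, the empirical
distribution of its $J$ measurements belongs to $\mcN$.

\begin{proposition}
\label{prop:block}
For every $\nu\in\mcN$ and $\rho>1$ there is $r\in(1,\rho]$ with the
following property. Given a finite set $\mcK$ of multi-indices and
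$p\ge2$, one can find a neighborhood $\mcO$ of $\nu$, an integer $b_0$
and $w>0$ such that the statement below holds.

Let the empirical distribution of the measurements lie in $\mcO$, let
$D\subseteq[1..J]$, and let $|D|+nb_0\le wJ$. Then there are $n$ disjoint
blocks of $b_0$ measurements outside $D$, and on each block there are
statistics $U_k$, $k\in\mcK$, with
\begin{equation}
\label{eq:block}
\|\Expec(U_k\mid\cdot)-T_k\|_r\le\tfrac16,\qquad
\Expec(|U_k|^p\mid g)\le2^p\quad(g\in\Theta).
\end{equation}
\end{proposition}

\begin{prooff}
Consider the functions that occur as components of points in the support
of $\nu$. By (\ref{eq:N}) they separate the points of $\Theta$. Letting
$\tilde g\to g$ in (\ref{eq:N}), and using continuity at the boundary, we
see that their gradients span $\mbR^d$ at every point of $\Theta$. By
compactness, finitely many of them form an immersion. This immersion
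separates all pairs in a neighborhood of the diagonal, and finitely many
more functions separate the remaining compact set of pairs. We obtain a
map $u=(u_1,\dots,u_m)$ that is a real analytic embedding of a
neighborhood of $\Theta$ into $\mbR^m$.

Compose the nearest-point projection onto the embedded manifold with
$u^{-1}$. This gives a real analytic map $\chi$, defined near
$u(\Theta)$, with $\chi\circ u=\mathrm{id}$. It extends holomorphically
to a complex neighborhood of $u(\Theta)$. A compact subset of $\mbR^m$ is
polynomially convex and has a basis of polynomially convex complex
neighborhoods. On such a neighborhood $\chi$ is a uniform limit of
polynomial maps, by the Oka--Weil theorem \cite[section 2.7]{Hor90}.
Symmetrizing under conjugation makes their coefficients real. So there
are $\sigma\in(1,\sqrt R)$ and real polynomial maps $\chi_i$ such that
$\chi_i\circ u\to\mathrm{id}$ uniformly on $E_\sigma$. Put
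$r=\min(\rho,\sqrt\sigma)$.

Now let $\mcK$ and $p$ be given. By (\ref{eq:cauchy}), for a large $i$
the polynomials $Q_k=T_k\circ\chi_i$ satisfy
$\|Q_k\circ u-T_k\|_r\le\frac1{12}$ for $k\in\mcK$. Let $q\ge1$ bound
their degrees. For each $a\in[1..m]$ take $q$ measurements, each having
an outcome whose response function is within $\tau$ of $u_a$ in the norm
$\|\cdot\|_{\sqrt R}$. Take all $mq$ measurements distinct. In $Q_k$,
replace the $v$th power of the $a$th variable by the product of the
indicators of the first $v$ outcomes chosen for $u_a$. The resulting
statistic is bounded by the sum of the absolute coefficients of $Q_k$. By
(G1) and (\ref{eq:algebra}), its conditional mean is within $\frac16$ of
$T_k$ in the norm $\|\cdot\|_r$, provided that $\tau$ is small.

Let $U_k$ be the average of $m_0$ such statistics, built on disjoint sets
of measurements, and put $b_0=m_0mq$. The first inequality in
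(\ref{eq:block}) is preserved, and it gives
$|\Expec(U_k\mid g)|\le\frac76$. The averaged terms are bounded and
conditionally independent, so the second inequality holds when $m_0$ is
large.

Finally, the measurements suitable for $u_a$ form an open set of positive
$\nu$-measure. Hence there are $w>0$ and a neighborhood $\mcO$ of $\nu$
on which each of these $m$ sets has measure greater than $w$. If
$|D|+nb_0\le wJ$, the required measurements can be chosen one after
another.
\end{prooff}

\subsection{Many blocks}

\begin{theorem}
\label{th:unbiased}
For every $\rho>1$ and $\eps\in(0,1)$ there is a constant $b$ with the
following property. Let a structure in $\mfS_d$, an integer $n\ge1$ and a
set $D\subseteq[1..J]$ satisfy $b(n+|D|)\le J$. Then there are a set $S$
of at most $bn$ measurements, disjoint from $D$, and a linear map
$h\mapsto\hat h$ into statistics on $S$, such that
\begin{equation}
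\label{eq:unbiased}
|\hat h|\le3e^{\eps n}\|h\|_\rho,\qquad
\sup_{g\in\Theta}|\Expec(\hat h\mid g)-h(g)|\le4e^{-n}\|h\|_\rho .
\end{equation}
\end{theorem}

\begin{prooff}
Since $\mcN$ is compact, it suffices to find $b$ for empirical
distributions in some neighborhood of a given $\nu\in\mcN$. Take $r$ from
proposition \ref{prop:block} and choose an integer $t$ with $r^t\ge54$.
Apply the proposition with $\mcK=[0..2t-1]^d$ and $p=1+1/\eps$, and put
$b=b_0/\min(w,1)$. In this proof $\|\cdot\|$ stands for $\|\cdot\|_r$,
which is at most $\|\cdot\|_\rho$.

{\em Division.} If $k\notin\mcK$, let $i$ be the first index with
$k_i\ge2t$. Then
\[
T_k=2\,T_{t\bsone_i}T_{k-t\bsone_i}-T_{k-2t\bsone_i}.
\]
Substituting this in the series of $h$ gives
\[
h=\sum_{k\in\mcK}h_kT_k+\sum_{i=1}^dT_{t\bsone_i}h^{(i)}+h^{(0)},
\qquad
\sum_{i=0}^d\|h^{(i)}\|\le3r^{-t}\|h\|,
\]
where each $h^{(i)}$ depends linearly on $h$. Take one block, and write
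$\bar U_k=\Expec(U_k\mid\cdot)$. Then
\begin{equation}
\label{eq:division}
h=\sum_{k\in\mcK}h_k\bar U_k+\sum_{i=1}^d\bar U_{t\bsone_i}h^{(i)}+h^*,
\end{equation}
where
\[
h^*=h^{(0)}+\sum_{k\in\mcK}h_k(T_k-\bar U_k)
+\sum_{i=1}^d(T_{t\bsone_i}-\bar U_{t\bsone_i})h^{(i)} .
\]
By (\ref{eq:algebra}) and (\ref{eq:block}),
\begin{equation}
\label{eq:contraction}
2\sum_{i=1}^d\|h^{(i)}\|+\|h^*\|
\le\big(9r^{-t}+\tfrac16\big)\|h\|\le\tfrac13\|h\| .
\end{equation}
Both sides of (\ref{eq:contraction}) use the same norm, so the step can
be repeated without shrinking the domain of analyticity.

{\em Recursion.} Put $V_0h=0$. For $m\in[1..n]$ define
\[
V_mh=\sum_{k\in\mcK}h_kU_k
+\sum_{i=1}^dU_{t\bsone_i}\,V_{m-1}h^{(i)}+V_{m-1}h^*,
\]
where $U_k$ and $h^*$ come from the $m$th block. The statistics
$V_{m-1}(\cdot)$ use only the earlier blocks, so they are conditionally
independent of $U_k$. By (\ref{eq:division}),
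\begin{multline*}
h-\Expec(V_mh\mid\cdot)
=\sum_{i=1}^d\bar U_{t\bsone_i}
\big(h^{(i)}-\Expec(V_{m-1}h^{(i)}\mid\cdot)\big)\\
+\big(h^*-\Expec(V_{m-1}h^*\mid\cdot)\big).
\end{multline*}
On $\Theta$ we have $|\bar U_k|\le2$. Induction and
(\ref{eq:contraction}) therefore give
\[
\sup_\Theta|h-\Expec(V_mh\mid\cdot)|\le3^{-m}\|h\| .
\]
Next, let $a_m\|h\|$ bound the conditional $L^p$ norms of $V_mh$. The
$L^p$ norm of a product of independent factors is the product of their
norms. So (\ref{eq:block}) and (\ref{eq:contraction}) allow us to take
$a_0=0$ and $a_m=2+a_{m-1}/3$. In particular $a_n\le3$.

{\em Truncation.} Let $\hat T_k$ equal $V_nT_k$ when
$|V_nT_k|\le3e^{\eps n}r^{|k|}$, and zero otherwise. By the $L^p$ bound,
this changes the conditional mean by at most
$3r^{|k|}e^{-(p-1)\eps n}=3r^{|k|}e^{-n}$. The statistic
$\hat h=\sum_kh_k\hat T_k$ satisfies (\ref{eq:unbiased}).
\end{prooff}

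%=======================================================================
\section{Relations between two structures}
\label{sec:relations}

Let $(\beta,\mu)\in\mfS_d$ and $(\beta',\mu')\in\mfS_{d'}$ describe the
same $J$ measurements, and let $\delta$ be the total variation distance
between $P$ and $P'$. We write $\|\cdot\|_{\mu'}$ for the norm of
$L^2(\mu')$. Throughout, $\alpha=\frac12$ in general, and $\alpha=1$ may
be taken if $\mu'$ satisfies (D).

The next proposition says that a statistic whose conditional mean is
almost zero in one structure has the same property in the other.

\begin{proposition}
\label{prop:transfer}
For every $b_1\ge1$ and $\eps\in(0,\frac1{10})$ there are $c_1$ and $C$
such that the following holds. Let $1\le n\le c_1J$ and
$\delta\le e^{-n}$. Let $Z$ be a statistic on at most $b_1n$
measurements, with
\[
|Z|\le e^{2\eps n},\qquad \sup_{g\in\Theta}|\Expec(Z\mid g)|\le e^{-n}.
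\]
Then $\|\Expec'(Z\mid\cdot)\|_{\mu'}\le Ce^{-(\alpha-4\eps)n}$.
\end{proposition}

\begin{prooff}
Put $z=\Expec'(Z\mid\cdot)$. Apply proposition \ref{prop:growth} to the
second structure, with $s>0$ so small that $C_0s^2b_1\le\eps$. By
(\ref{eq:cauchy}), with $\rho'=e^{s/2}$,
\begin{equation}
\label{eq:znorm}
\|z\|_{\rho'}\le Ce^{3\eps n}.
\end{equation}
Put $\rho''=(\rho')^{\eps/8}$. If $c_1$ is small, theorem
\ref{th:unbiased} applies to the {\em second} structure, with $\rho''$
and $\eps$, and with $D$ the set of measurements used by $Z$. It gives a
statistic $\hat z$ on other measurements that is almost unbiased for $z$.
In both structures, $Z$ and $\hat z$ are conditionally independent. Hence
\begin{align*}
\big|\,\|z\|_{\mu'}^2-\Expec'(Z\hat z)\big|
&\le4e^{2\eps n}e^{-n}\|z\|_{\rho''},\\
|\Expec'(Z\hat z)-\Expec(Z\hat z)|
&\le6\delta e^{3\eps n}\|z\|_{\rho''},\\
|\Expec(Z\hat z)|
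&\le3e^{\eps n}e^{-n}\|z\|_{\rho''}.
\end{align*}
Adding these inequalities gives
\begin{equation}
\label{eq:square}
\|z\|_{\mu'}^2\le13e^{-(1-3\eps)n}\|z\|_{\rho''}.
\end{equation}
Together with (\ref{eq:znorm}), this proves the claim for
$\alpha=\frac12$.

Now assume (D). Let $q=\lceil4n/\log\rho'\rceil$, and let $z_q$ be the
part of the Chebyshev series of $z$ with $|k|\le q$. By (\ref{eq:znorm}),
\[
\|z-z_q\|_{\rho''}\le(\rho''/\rho')^q\|z\|_{\rho'}\le Ce^{-n}.
\]
Expansion in Legendre polynomials bounds $\sup|z_q|$ on the cube by
$Cq^{d'}$ times the $L^2$ norm of $z_q$ for Lebesgue measure. By (D), the
latter is at most $C\|z_q\|_{\mu'}$. The polynomial $z_q$ has at most
$(q+1)^{d'}$ Chebyshev coefficients, each at most $2^{d'}\sup|z_q|$, and
$(\rho'')^q\le Ce^{\eps n/2}$. Consequently
\[
\|z\|_{\rho''}\le Ce^{\eps n}\big(\|z\|_{\mu'}+e^{-n}\big).
\]
Substitution in (\ref{eq:square}) gives
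$\|z\|_{\mu'}\le Ce^{-(1-4\eps)n}$.
\end{prooff}

%=======================================================================
\section{Approximate main system of equations}
\label{sec:main}

\subsection{Response functions}

\begin{theorem}
\label{th:main}
Fix $\rho\in(1,R]$ and $\eps\in(0,\frac12)$. There are $c,C>0$, depending
only on $d,d',L,R,B,\kappa,\rho,\eps$, with the following property. Let
the observed distributions of $(\beta,\mu)\in\mfS_d$ and
$(\beta',\mu')\in\mfS_{d'}$ be at total variation distance $\delta$. Then
there is a Borel map $\Psi:[-1,1]^{d'}\to\Theta_\rho$ such that:
\begin{enumerate}
\item[(a)] for all $j$ and $l$,
\[
\|\beta'_{jl}-\beta_{jl}\circ\Psi\|_{\mu'}
\le C(\delta+e^{-cJ})^{\alpha-\eps};
\]
\item[(b)] for every $h$ with $\|h\|_\rho<\infty$,
\[
\Big|\int h\,d\mu-\int h\circ\Psi\,d\mu'\Big|
\le C(\delta+e^{-cJ})^{\alpha-\eps}\|h\|_\rho .
\]
\end{enumerate}
Here $\alpha=\frac12$ in general, and $\alpha=1$ if $\mu'$ satisfies (D).
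\end{theorem}

\begin{prooff}
We take $\eps<\frac1{10}$ and prove the bounds with the exponent
$\alpha-5\eps$, which is enough. Fix
$1<\rho_1<\rho_2<\rho_3<\rho_4<\rho$. Let $b$ be given by theorem
\ref{th:unbiased} for $\rho_1$ and $\eps$, and let $c_1$ be given by
proposition \ref{prop:transfer} for $b_1=2b+1$. Put
$c=\min(c_1,1/(b+b^2))$ and
\[
n=\lfloor\min(cJ,\log(1/\delta))\rfloor .
\]
Then $\delta\le e^{-n}\le e(\delta+e^{-cJ})$. If $n=0$, the map $\Psi=0$
works with a large $C$. So let $n\ge1$, and write
$\eta=e^{-(\alpha-4\eps)n}$.

{\em The system.} Apply theorem \ref{th:unbiased} twice to the first
structure. We obtain maps $h\mapsto\hat h$ and $h\mapsto\check h$ that
use disjoint sets of measurements. Evaluate these statistics in the
second structure:
\[
\sfT h=\Expec'(\hat h\mid\cdot),\qquad
\psi_i=\Expec'(\check g_i\mid\cdot)\quad(i\in[1..d]),
\]
where $g_i$ denotes the $i$th coordinate function. For
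$\|h\|_{\rho_1}\le1$, consider the statistics
\[
\hat1-1,\qquad \widehat{g_ih}-\check g_i\,\hat h,\qquad
Y_{jl}-\hat\beta_{jl}.
\]
Each uses at most $b_1n$ measurements and is bounded by $Ce^{2\eps n}$.
By (\ref{eq:unbiased}) and (G1), each has conditional mean at most
$Ce^{-n}$ in absolute value in the first structure. Proposition
\ref{prop:transfer}, and (G1) for the second structure, give
\begin{equation}
\label{eq:system}
\begin{cases}
\|\sfT1-1\|_{\mu'}\le C\eta,\\[3pt]
\|\sfT(g_ih)-\psi_i\,\sfT h\|_{\mu'}\le C\eta\,\|h\|_{\rho_1},\\[3pt]
\|\beta'_{jl}-\sfT\beta_{jl}\|_{\mu'}\le C\eta .
\end{cases}
\end{equation}
This is the approximate counterpart of the main system of
\cite[section 7]{KAMT04}. We solve it separately at each point $g'$.

{\em Solution of the system.} Define a function of $g'$ by
\[
\Delta=|\sfT1-1|+\sum_{i=1}^d\sum_k\rho_2^{-|k|}\,
|\sfT(g_iT_k)-\psi_i\,\sfT T_k| .
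\]
Since $\sum_k(\rho_1/\rho_2)^{|k|}$ converges, (\ref{eq:system}) gives
$\|\Delta\|_{\mu'}\le C\eta$. Fix $g'$ and put $z=\psi(g')\in\mbR^d$. The
functional $h\mapsto\sfT h(g')$ is linear and bounded for
$\|\cdot\|_{\rho_1}$. Expanding $h$ in its series, we get
\begin{equation}
\label{eq:pointwise}
|\sfT((g_i-z_i)h)(g')|\le\Delta(g')\,\|h\|_{\rho_2}.
\end{equation}

Suppose first that $z\in\Theta_{\rho_4}$, and put $\Psi(g')=z$. For
$\|h\|_\rho\le1$ write
\[
h(g)-h(z)=\sum_i(g_i-z_i)H_i(g),\qquad
H_i(g)=\int_0^1\partial_ih(z+t(g-z))\,dt .
\]
The set $E_{\rho_4}$ is convex, so $|H_i|\le C$ on it. By
(\ref{eq:cauchy}), $\|H_i\|_{\rho_2}\le C$. Now (\ref{eq:pointwise})
gives $|\sfT h(g')-h(z)\,\sfT1(g')|\le C\Delta(g')$, and therefore
$|\sfT h(g')-h(z)|\le C\Delta(g')$.

Suppose next that $z\notin\Theta_{\rho_4}$, and put $\Psi(g')=0$. For
some $i$, the function $1/(g_i-z_i)$ is holomorphic and bounded by $C$ on
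$E_{\rho_3}$. Using it in (\ref{eq:pointwise}) gives
$|\sfT1(g')|\le C\Delta(g')$. Hence $1\le C\Delta(g')$. For
$\|h\|_\rho\le1$, the first bound in (\ref{eq:unbiased}) now yields
$|\sfT h(g')-h(0)|\le4e^{\eps n}\le Ce^{\eps n}\Delta(g')$.

The two cases together show that
\begin{equation}
\label{eq:composition}
\|\sfT h-h\circ\Psi\|_{\mu'}\le Ce^{-(\alpha-5\eps)n}\|h\|_\rho .
\end{equation}
Part (a) follows from (\ref{eq:composition}) and the last line of
(\ref{eq:system}). For (b), note that $\int\sfT h\,d\mu'=\Expec'\hat h$.
By (\ref{eq:unbiased}), this differs from $\int h\,d\mu$ by at most
$(6\delta e^{\eps n}+4e^{-n})\|h\|_\rho$. It remains to apply
(\ref{eq:composition}).
\end{prooff}

The assumptions are symmetric, so there is also a map in the opposite
direction. When both mixing densities are bounded above, the next
corollary shows that the dimension is identified exactly.

\begin{corollary}
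There is $J_0$, depending only on $d,d',L,R,B,\kappa$, such that the
following holds. If $J\ge J_0$, $P=P'$, and $\mu'$ has a density bounded
by $B$, then $d'\le d$.
\end{corollary}

\begin{prooff}
Take $\rho=\sqrt R$. By part (a) and Markov's inequality, there is a set
of $\mu'$-measure at least $\frac12$ on which
$J^{-1}\sum_{j,l}(\beta'_{jl}-\beta_{jl}\circ\Psi)^2\le\eta^2$, where
$\eta=Ce^{-cJ}$. The functions $\beta_{jl}$ are uniformly Lipschitz on
$\Theta_\rho$. So (I) for the second structure gives, on this set,
\[
|g'-\tilde g'|\le C|\Psi(g')-\Psi(\tilde g')|+C\eta .
\]
The set is thus covered by $C\eta^{-d}$ sets of diameter $C\eta$. Hence
$\frac12\le C\eta^{d'-d}$, which forces $d'\le d$ when $J$ is large.
\end{prooff}

\subsection{Conditional moments}

We turn to the quantities that describe an individual. No measurement has
to be left out of the condition.

\begin{theorem}
\label{th:cond}
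In the setting of theorem \ref{th:main}, let $P=P'$. Then there are
$c,C>0$ such that, for every $h$ with $\|h\|_\rho<\infty$,
\[
\sum_\ell M_\ell\,
\big|\Expec(h(G)\mid X=\ell)-\Expec'(h(\Psi(G'))\mid X=\ell)\big|
\le Ce^{-cJ}\|h\|_\rho .
\]
\end{theorem}

The choices $h=g_i$ and $h=g_i^2$ cover conditional expectations and
conditional variances.
\medskip

\begin{prooff}
Fix $c_2>0$ such that the bounds of theorem \ref{th:main} hold with
$Ce^{-c_2J}$. Let $\|h\|_\rho\le1$. It suffices to bound
\[
\Expec(h(G)Z)-\Expec'(h(\Psi(G'))Z)
\]
for every statistic $Z$ with $|Z|\le1$. Put
$H=h\cdot\Expec(Z\mid\cdot)$, so that the first term is $\int H\,d\mu$.

We first show that $\Psi$ is rarely far from $\Theta$. Define
$x=x(g')\ge0$ by $\cosh x=\max(1,|\Psi_1|,\dots,|\Psi_d|)$. Then
$|T_k\circ\Psi|\le e^{|k|x}$. Put $\theta=c_2/(4\log\rho)$ and
$q=2\lfloor\theta J\rfloor$, so that $\rho^q\le e^{c_2J/2}$. As $q$ is
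even, $T_q\ge-1$ on $\mbR$, and
\[
e^{qx}\le2+2\sum_i\big(1+T_q(\Psi_i)\big).
\]
Theorem \ref{th:main}(b) now gives $\int e^{qx}\,d\mu'\le C$.

Choose a constant $s>0$ with
\[
3s\le\tfrac12\log\rho,\qquad 9C_0s\le\theta/2,\qquad C_0s^2\le c_2/2,
\]
and let $\Gamma=\{x\le s\}$. Then $\mu'(\Gamma^c)\le Ce^{-qs}$. On
$\Gamma$, replace the response functions one at a time. Proposition
\ref{prop:growth} gives
\[
|\Expec'(Z\mid g')-\Expec(Z\mid\Psi(g'))|
\le e^{C_0s^2J}\sum_{j,l}|\beta'_{jl}(g')-\beta_{jl}(\Psi(g'))| .
\]
By theorem \ref{th:main}(a), it follows that
\begin{equation}
\label{eq:cond1}
\Big|\Expec'(h(\Psi(G'))Z)-\int_\Gamma H\circ\Psi\,d\mu'\Big|
\le Ce^{-qs}+CJe^{-c_2J/2}.
\end{equation}

Let $m_k=\int T_k\,d\mu-\int_\Gamma T_k\circ\Psi\,d\mu'$. For
$|k|\le q/2$, theorem \ref{th:main}(b) gives
\[
|m_k|\le Ce^{-c_2J}\rho^{q/2}+\int_{x>s}e^{qx/2}\,d\mu'\le Ce^{-qs/2}.
\]
For $|k|>q/2$ we have $|m_k|\le2e^{s|k|}\le2e^{-qs/2}e^{2s|k|}$. By
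proposition \ref{prop:growth} on $E_{e^{3s}}$ and (\ref{eq:cauchy}),
$\|H\|_{e^{2s}}\le Ce^{9C_0s^2J}$. Therefore
\begin{equation}
\label{eq:cond2}
\Big|\int H\,d\mu-\int_\Gamma H\circ\Psi\,d\mu'\Big|
\le Ce^{-qs/2}\|H\|_{e^{2s}}\le Ce^{-\theta sJ/2}.
\end{equation}
The theorem follows from (\ref{eq:cond1}) and (\ref{eq:cond2}).
\end{prooff}

%=======================================================================
\section{Regression through a link function}
\label{sec:link}

Now let the measurements be binary, with success indicators $Y_j$, and
let $G$ range over all of $\mbR^d$. Fix a real analytic function
$F:\mbR\to(0,1)$ with $F'>0$. The response functions are
\[
\beta_j(g)=F(\lambda_j\cdot(1,g)),\qquad
\lambda_j=(\lambda_{j0},\blam_j)\in\mbR\times\mbR^d .
\]
Besides (G1), we assume:
\begin{enumerate}
\item[(F1)] $|\lambda_j|\le B$ for all $j$, and
$J^{-1}\sum_j\blam_j\blam_j^\top\succeq\kappa I$.
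\item[(F2)] $G$ has mean zero and identity covariance, and
$\Expec|G|^3\le B$.
\end{enumerate}
An affine change $g=v+Hg'$ replaces $\lambda_j$ by $A^\top\lambda_j$,
where
\begin{equation}
\label{eq:A}
A=\begin{pmatrix}1&0\\v&H\end{pmatrix}.
\end{equation}
The discrepancy used in \cite{CX26} is invariant only under orthogonal
changes. It is
\[
D(\lambda,\lambda')=\max_j|\lambda_{j0}-\lambda'_{j0}|
+\max_{i,j}|\blam_i\cdot\blam_j-\blam'_i\cdot\blam'_j| .
\]

\begin{theorem}
\label{th:link}
There are $c,C>0$, depending only on $F,d,B,\kappa$, such that any two
models satisfying (G1), (F1), (F2) and $P=P'$ have the following
properties.
\begin{enumerate}
\item[(a)] There is a matrix $A$ of the form (\ref{eq:A}), with
$\|A\|+\|A^{-1}\|\le C$, such that
\[
\max_j|\lambda'_j-A^\top\lambda_j|\le Ce^{-cJ}.
\]
\item[(b)] If in addition $|G|\le B$ and $|G'|\le B$, then
$D(\lambda,\lambda')\le Ce^{-cJ}$.
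\end{enumerate}
\end{theorem}

\begin{prooff}
We may assume that $J$ is large, since otherwise $A=I$ works.

(a) The plan is to condition on some of the measurements, so as to
confine both hidden vectors to a cube. Let
$n=\lfloor\kappa J/(4B^2)\rfloor$. Draw two disjoint sets $S_1,S_2$ of
$n$ measurements at random. By Chebyshev's inequality, with positive
probability each set $S$ of the two satisfies
$n^{-1}\sum_{j\in S}\blam_j\blam_j^\top\succeq\kappa I/2$, and likewise
for $\lambda'$. Fix such sets. The measurements outside $S_1\cup S_2$
still satisfy (F1), with $\kappa/2$ in place of $\kappa$.

Let $S$ be one of the two sets, and let $r$ be a large constant. Put
\[
W=\frac1n\sum_{j\in S}\blam_jY_j,\qquad w(g)=\Expec(W\mid g).
\]
The Jacobian of $w$ is positive semidefinite everywhere. On the ball of
radius $r+1$ it is at least $c_rI$, for some $c_r>0$. Integrating along
the segment from $g_0$ to $g$, we get $|w(g)-w(g_0)|\ge c_r$ whenever
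$|g_0|\le r$ and $|g|\ge r+1$.

Let $\mathcal A$ be the event that $W$ is within $c_r/2$ of
$\{w(g_0):|g_0|\le r\}$. By Hoeffding's inequality,
$\Pr(\mathcal A\mid g)$ is at least $1-Ce^{-cJ}$ for $|g|\le r$, and at
most $Ce^{-cJ}$ for $|g|\ge r+1$. Define $\mathcal A'$ in the same way
from the second model, and put $\mathcal B=\mathcal A\cap\mathcal A'$.
Since $P=P'$, the complement of $\mathcal B$ has probability at most
$2Br^{-3}+Ce^{-cJ}$.

Let $\omega(g)=\Pr(\mathcal B\mid g)$ for $|g|\le r+1$, and
$\omega(g)=0$ otherwise. Define $\omega'$ likewise. Both
$\int(1-\omega)\,d\mu$ and $\int(1-\omega')\,d\mu'$ are at most
$2Br^{-3}+Ce^{-cJ}$. By (F2) and H\"older's inequality, we can fix $r$ so
that, for large $J$,
\begin{equation}
\label{eq:gram}
\int(1,g')(1,g')^\top\omega'(g')\,\mu'(dg')\succeq I/2,
\end{equation}
and likewise for the first model.

Normalize $\omega\mu$ and $\omega'\mu'$ to probability measures $\nu$ and
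$\nu'$. Use them as mixing distributions for the measurements outside
$S$. By (G1), each resulting observed distribution is within $Ce^{-cJ}$
of the law of these measurements conditional on $\mathcal B$. Rescale the
cube $[-r-1,r+1]^d$ to $\Theta$. Then (A) holds with suitable constants
because $F$ is analytic. Condition (I) holds because $F'$ is bounded
below on bounded intervals.

Apply theorem \ref{th:main}, undo the rescaling, and use the lower bound
on $F'$ once more. We obtain a map $\Psi$ with $|\Psi|\le C$ such that
\begin{equation}
\label{eq:linear}
\|\lambda'_j\cdot(1,g')-\lambda_j\cdot(1,\Psi(g'))\|_{\nu'}\le Ce^{-cJ}
\qquad(j\notin S).
\end{equation}
Let $v+Hg'$ be the orthogonal projection of $\Psi$ onto affine functions
in $L^2(\nu')$, and define $A$ by (\ref{eq:A}). Projecting
(\ref{eq:linear}) and using (\ref{eq:gram}), we get $\|A\|\le C$ and
$|\lambda'_j-A^\top\lambda_j|\le Ce^{-cJ}$ for $j\notin S$.

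The two choices of $S$ give matrices $A_1$ and $A_2$ with the same first
row. For $j\notin S_1\cup S_2$ we have
$|(A_1-A_2)^\top\lambda_j|\le Ce^{-cJ}$. Condition (F1) for these
measurements gives $\|A_1-A_2\|\le Ce^{-cJ}$. So $A_1$ works for all $j$.
Finally, $\blam'_j=H^\top\blam_j+O(e^{-cJ})$, and (F1) for both models
bounds the least singular value of $H$ from below.

(b) Here no conditioning is needed. Theorem \ref{th:main} gives
(\ref{eq:linear}) for all $j$, with $\nu'=\mu'$. Define $v$ and $H$ as
above. The component of (\ref{eq:linear}) orthogonal to affine functions,
together with (F1), gives $\|\Psi-v-Hg'\|_{\mu'}\le Ce^{-cJ}$. By theorem
\ref{th:main}(b), the first two moments of $\Psi(G')$ are within
$Ce^{-cJ}$ of those of $G$. So (F2) yields
$|v|+\|HH^\top-I\|\le Ce^{-cJ}$, and the bound on $D$ follows.
\end{prooff}

%=======================================================================
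\section{Lower bounds}
\label{sec:lower}

In this section $d=1$ and $F(x)=e^x/(1+e^x)$. The first construction
makes quantitative a perturbation of the mixing density used in
\cite[example 1]{CX26}.

\begin{theorem}
\label{th:lower}
Let $J\ge2$, and let $\mu$ be uniform on $[-1,1]$. Put
\[
\beta_j(g)=\beta'_j(g)=F(g)\quad(j<J),\qquad
\beta_J(g)=F(g/2),\qquad \beta'_J(g)=F(\tau+g/2).
\]
There is an absolute constant $C_1$ such that, for $\tau=e^{-C_1J}$, some
$\mu'$ with a density between $\frac14$ and $\frac34$ on $[-1,1]$ gives
$P'=P$. For every real Borel function $\Psi$,
\[
\max_j\|\beta'_j-\beta_j\circ\Psi\|_{\mu'}\ge c\,e^{-C_1J}.
\]
\end{theorem}

\begin{prooff}
Let $0<\tau\le1$, $s=e^{g/2}$ and
$w_\tau=(1+s^2)^{1-J}(1+e^\tau s)^{-1}$. Consider a pattern with $k$
successes among the first $J-1$ measurements and with $Y_J=y$. Its
conditional probability is $s^{2k+y}w_0$ in the first structure and
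$e^{\tau y}s^{2k+y}w_\tau$ in the second. The exponent $i=2k+y$ runs
through $[0..2J-1]$, and it determines $k$ and $y$.

We look for $d\mu'=(1+Q(s))\,d\mu$, where $Q$ is a polynomial of degree
less than $2J$. The condition $P'=P$ reads
\[
\int s^iQ(s)w_\tau\,d\mu=\int s^i(e^{-\tau y}w_0-w_\tau)\,d\mu,
\qquad i\in[0..2J-1].
\]
The right-hand sides are at most $C^J\tau$ in absolute value. The matrix
$(\int s^{i+i'}w_\tau\,d\mu)_{ii'}$ has least eigenvalue at least
$C^{-J}$. Indeed, $w_\tau\ge C^{-J}$, the variable $s$ has a density
bounded below on $[e^{-1/2},e^{1/2}]$, and the orthonormal Legendre
polynomials of this interval of degree less than $2J$ have coefficients
at most $C^J$. So the system has a solution with $|Q|\le C^J\tau$ on the
interval. For a large $C_1$ this is at most $\frac12$. Summing the
probabilities of all patterns shows that $\mu'$ has mass one.

At a point where $|\Psi(g')-g'|\ge\tau$, we have
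$|\beta'_1-\beta_1\circ\Psi|\ge c\tau$. At every other point
$\tau+g'/2-\Psi(g')/2\ge\tau/2$, so that
$|\beta'_J-\beta_J\circ\Psi|\ge c\tau$. This proves the last claim.
\end{prooff}

Both structures belong to $\mfS_1$ and satisfy (D), with $L=R=2$ and
absolute constants $B,\kappa$. After standardization they satisfy (F1)
and (F2) with absolute constants. Taking $\Psi$ affine, we see that the
exponential order is optimal in theorem \ref{th:link} as well as in
theorem \ref{th:main}. The example extends to $d>1$: add independent
uniform coordinates, and give each coordinate about $J/d$ measurements of
its own.

The next theorem shows that part (b) of theorem \ref{th:link} cannot be
extended to sub-Gaussian traits. Its proof uses the familiar duality
between moment matching and polynomial approximation, as in \cite{LNS99}.

\begin{theorem}
\label{th:tail}
For all large $J$ there are two logistic models that satisfy (G1), (F1)
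and (F2) with absolute constants, have $\Expec e^{G^2/4}\le C$ and
$\Expec'e^{G'^2/4}\le C$, and give
\[
P=P',\qquad D(\lambda,\lambda')\ge\tfrac12e^{-20\log^2J}.
\]
\end{theorem}

\begin{prooff}
Suppose that a polynomial $Q$ of degree at most $J$ is within $\frac14$
of $F^{-1}$ on $[J^{-4},1-J^{-4}]$. Then $|Q|\le4\log J+\frac14$ there,
and Markov's inequality for polynomials gives $|Q'|\le CJ^2\log J$. But
$Q(2J^{-4})-Q(J^{-4})\ge\log2-\frac12>0$. For large $J$ these two bounds
contradict each other.

By the Hahn--Banach theorem there is therefore a signed measure $\zeta$
of norm one, carried by $\{|g|\le4\log J\}$, such that
\[
\int F(g)^k\,d\zeta=0\quad(k\in[0..J]),\qquad
\int g\,d\zeta\ge\tfrac14 .
\]
Its positive and negative parts $\zeta_\pm$ have mass $\frac12$. Let
$\mu_0$ be uniform on $[-\sqrt3,\sqrt3]$, let $\tau=e^{-20\log^2J}$, and
put $\mu_\pm=(1-\tau)\mu_0+2\tau\zeta_\pm$.

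Take all $J$ response functions equal to $F(g)$. Then $\mu_+$ and $\mu_-$
give the same observed distribution. Their means tend to zero, their
variances tend to one, and $\int e^{g^2}d\mu_\pm\le e^3+1$. Standardize
each of them. The intercepts become the means of $\mu_\pm$, and these
differ by at least $\tau/2$.
\end{prooff}

Thus the order $\log^2J$ of the exponent in \cite[theorem 2]{CX26} is
optimal for the discrepancy $D$.

%=======================================================================
\section{Estimation}
\label{sec:estimation}

Theorem \ref{th:main} turns an estimator of the observed distribution
into an estimator of the response functions.

\begin{corollary}
\label{cor:estimation}
Fix $\rho\in(1,R]$ and $\eps\in(0,\frac12)$, and let $N\ge\max(J,3)$.
There is an estimator $(\tilde\beta,\tilde\mu)\in\mfS_d$, based on $N$
independent individuals, with the following property. If the true
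structure $(\beta,\mu)$ belongs to $\mfS_d$ and satisfies (D), then
\[
\Expec\inf_{\Psi:\Theta\to\Theta_\rho}\max_{j,l}
\|\beta_{jl}-\tilde\beta_{jl}\circ\Psi\|_\mu
\le C\Big(\frac{(J\log N)^{(d+1)/2}}{\sqrt N}+e^{-cJ}\Big)^{1-\eps}.
\]
\end{corollary}

\begin{prooff}
We cover the observed distributions of $\mfS_d$ in total variation, with
radius $C/N$ and with centers from the class.

Changing each response function by at most $1/(JLN)$ changes $P$ by at
most $1/N$. Truncating and rounding the Chebyshev series shows that
$\exp(CJ\log^{d+1}N)$ choices of $\beta$ suffice.

Now fix $\beta$. For $|Z|\le1$, the function $\Expec(Z\mid\cdot)$ has
Chebyshev coefficients at most $2^d$. By proposition \ref{prop:growth},
its norm $\|\cdot\|_{R^{1/4}}$ is at most $Ce^{CJ}$. So $P$ is determined
within $C/N$ by the numbers $\int T_k\,d\mu$ with
$|k|\le q=C(J+\log N)$, each known within $N^{-1}(q+1)^{-d}$. Hence
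$\exp(Cq^d\log N)$ choices of $\mu$ suffice.

The logarithm of the size of the whole cover is at most
$C(J\log N)^{d+1}$. Yatracos' minimum distance estimator over a cover of
radius $\eta$ and size $m$ has expected total variation error at most
$3\eta+C\sqrt{\log(2m)/N}$ \cite{Yat85,DL01}. Apply theorem
\ref{th:main}, with the true structure in the role of the primed one, and
then Jensen's inequality.
\end{prooff}

In particular, for every $\eps>0$ a test of length
$J=\lceil C_\eps\log N\rceil$ gives an error $O(N^{-1/2+\eps})$, although
neither the response functions nor the mixing distribution are
parametric. By theorem \ref{th:lower}, if $J=o(\log N)$, there are
structures at distance $N^{-o(1)}$ that no sample can tell apart.

%=======================================================================
\section{Conclusion}

Linearity makes the main system of GoM analysis exact. Under assumptions
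(A) and (I), an approximate system of the same form holds for nonlinear
latent structures. It determines the response functions and the
individual conditional moments, up to a change of the hidden variable,
with an exponentially small error.

Our results have three limitations. The constants come from a compactness
argument and are not explicit. The lower bounds concern the worst case,
and particular tests may be identified much more accurately, or exactly.
Finally, the estimator of corollary \ref{cor:estimation} is not
computationally efficient. It would be useful to turn the system
(\ref{eq:system}) into a numerical procedure, as was done in
\cite{KAMT04,KAMT07} for the linear case.

%=======================================================================
\end{document}
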